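# What Pairwise Independence Guarantees in Multi-Fidelity Active Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies what a constraint on pairs of causal experiments implies about a whole batch. Zhang et al. [1] require any two outcomes to share at most $\epsilon$ nats given the real causal model, and conclude that the information gain is $\epsilon$-submodular. We show that this conclusion fails, and we determine the correct order. Consider Gaussian additive noise models with in-degree at most $k$, bounded mechanisms of smoothness $s$, and interventions on at most $r\le k$ variables. The worst-case violation of submodularity is
$$\Theta(\epsilon^{\alpha}),\qquad \alpha=\frac{2s}{4s+k-r}.$$
The upper bound allows any number of fidelities and any joint belief about their graphs, mechanisms and noise variances. For $r\ge1$, the lower bound holds already for a Gaussian cascade of two oracles. We also prove a greedy guarantee with additive loss $O(n\epsilon^\alpha)$ for batches of size $n$, and show that this order cannot be improved.

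## 1 Introduction

Active causal discovery selects interventions that are informative about an unknown causal model. When all experiments are run on the real system, their outcomes are independent given that model. The information gain is then submodular, and a greedy batch is nearly optimal [2, 3].

Cheap simulators break this argument, because two runs of a simulator share its unknown errors. The Licence model [1] responds by constraining the belief so that every pair of outcomes is nearly independent given the real model. However, the greedy method conditions on everything it has already selected. It is therefore natural to ask how much dependence a batch can contain when none of its pairs contains much.

The question is difficult for three reasons. First, two samples reveal a shared local error in a mechanism only when their parent values are close. Second, interventions can force some parent values to agree, so the constraint on one experiment restricts the others. Third, the graph of the simulator is uncertain, so we do not know which variables are parents or how they are ordered.

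We handle these difficulties in two steps. We show that the constraint determines, at a precise rate, the regressions of each variable on $k-r$ others. We then show that these regressions determine the full interventional laws stably, even when the graphs have incompatible orders.

Our contributions are as follows. (1) We prove that pairwise $\epsilon$-independence implies $O(\epsilon^\alpha)$-submodularity, with an exponent that does not depend on the number of variables. (2) We derive a greedy guarantee from it. (3) We give matching lower bounds for both statements. Since $\alpha\le1/2$, these also refute [1, Theorem 3].

## 2 Preliminaries

### 2.1 Structural Causal Models

Fix integers $d>k\ge1$ and $0\le r\le k$, and reals $s>0$ and $L\ge1$. Put $t=k-r$ and $\alpha=2s/(4s+t)$. Constants $c,C>0$ depend only on $d,k,s,L$ and may change from line to line.

An *oracle* $\phi$ specifies a directed acyclic graph on $d$ nodes with in-degree at most $k$, and equations
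$$X_i=g_i(X_{pa(i)})+\sigma_iZ_i,\qquad 1/L\le\sigma_i\le L,\qquad \|g_i\|_{C^s}\le L.$$
The $Z_i$ are independent standard Gaussians. The last condition means that $g_i$ and its derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, and that those of top order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

### 2.2 Multi-Fidelity Experiments

A *belief* is any joint law of oracles $\Phi=(\phi_1,\dots,\phi_M)$, where $\phi_M$ is the real model. Previously collected data are absorbed into the belief.

An *experiment* $e=(J,v,m)$ performs $\mathrm{do}(X_J=v)$ on $\phi_m$ at cost $\lambda_m>0$, where $|J|\le r$ and $v\in\mathbb R^J$. The choice $J=\emptyset$ is an observation, and the setting of [1] is $r=1$. The outcome $x_e$ is one sample of the remaining, *free*, variables. Outcomes are independent given $\Phi$.

A *batch* $A$ is a finite multiset of experiments. Its cost is $\lambda(A)$, and its information gain is $F(A)=I(x_A;\phi_M)$. We use the following two notions from [1].

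**Definition 1.** A belief is *pairwise $\epsilon$-independent* if $I(x_e;x_{e'}\mid\phi_M)\le\epsilon$ for all experiments $e,e'$, including two runs of the same experiment.

**Definition 2.** $F$ is *$\eta$-submodular* if $F(B+e)-F(B)\le F(A+e)-F(A)+\eta$ for all batches $A\subseteq B$ and all $e$.

## 3 The Sharp Exponent

### 3.1 From Pairs to Batches

Define the *residual information*
$$\eta=\sup_e I(x_e;\Phi\mid\phi_M).$$
It measures how much one outcome reveals about the simulators when the real model is known.

**Theorem 1.** *$F$ is $\eta$-submodular. If the belief is pairwise $\epsilon$-independent, then $\eta\le C\epsilon^\alpha$.*

The first statement follows from conditional independence given $\Phi$. For $A\subseteq B$,
$$I(x_e;\phi_M|x_B)\le I(x_e;\Phi|x_B)\le I(x_e;\Phi|x_A)=I(x_e;\phi_M|x_A)+I(x_e;\Phi|\phi_M,x_A),$$
and the last term is at most $\eta$. The second statement is the main result, and is proved in Appendices A–C.

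*Remark.* The exponent has a simple interpretation. A mechanism can contain random bumps of width $h$ and height $h^s$. One sample carries about $h^{2s}$ nats about them. Two samples share about $h^{4s}$ nats if they hit the same bump. Interventions align at most $r$ parents, so this happens with probability $O(h^{k-r})$. Theorem 1 says that, up to a constant, no belief hides more information than this one.

### 3.2 Guarantee for the Greedy Method

The greedy method repeatedly adds an experiment with the largest marginal gain per unit cost. We assume the maxima are attained. As in [4], we consider its choices before a budget begins to exclude fidelities.

**Theorem 2.** *Let the belief be pairwise $\epsilon$-independent. For every greedy prefix $S$ and every batch $O$ of $n\ge1$ experiments,*
$$F(S)\ge\big(1-e^{-\lambda(S)/\lambda(O)}\big)\big(F(O)-Cn\epsilon^\alpha\big).$$

*Proof.* We use the standard argument [4, 5]. For a prefix $S_j$, monotonicity and Theorem 1 give
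$$G_j:=F(O)-n\eta-F(S_j)\le\sum_{e\in O}\big[F(S_j+e)-F(S_j)\big].$$
If the next greedy choice costs $\lambda$, it therefore gains at least $\lambda G_j/\lambda(O)$. Hence $\max(G_{j+1},0)\le e^{-\lambda/\lambda(O)}\max(G_j,0)$. Iterate, and use $\eta\le C\epsilon^\alpha$. ∎

### 3.3 Matching Lower Bounds

In the next two theorems, $\epsilon>0$ is sufficiently small. They are proved in Appendix D.

**Theorem 3.** *Let $r\ge1$. There is a pairwise $\epsilon$-independent belief on two oracles for which $F$ is not $c\epsilon^\alpha$-submodular. The graph is fixed, and the mechanism parameters form a Gaussian cascade with diagonal coefficients.*

**Theorem 4.** *Let $C\epsilon^{-\alpha}\log(1/\epsilon)\le n\le\epsilon^{-\alpha(1+k/(2s))}$ and $0<\iota\le1$. There is a pairwise $\epsilon$-independent belief on two oracles with the following properties.*

1. *Each low-fidelity experiment alone has zero information gain.*
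2. *A batch of $n$ low-fidelity observations has information gain at least $cn\epsilon^\alpha$.*
3. *For any costs, the first $n$ greedy choices have information gain at most $\iota n\epsilon^\alpha$.*

Properties 1 and 2 force an increment of at least $c\epsilon^\alpha$ for an experiment whose first increment is zero. Thus Theorem 1 is sharp for $r=0$ as well. Since $\iota$ is arbitrary, the additive term in Theorem 2 is necessary even if its multiplicative factor is replaced by any smaller positive constant.

**Comparison with the earlier claim.** The proof of [1, Theorem 3] assumes that conditioning on earlier outcomes leaves the dependence between two later outcomes unchanged. In our examples, earlier outcomes reveal the simulator's errors, and this makes later outcomes useful. The claimed conclusion does hold if one imposes $\eta\le\epsilon$ in place of the pairwise constraint.

## 4 Related Works

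**Greedy Experimental Design.** Submodularity of information gain under exact conditional independence is due to Krause and Guestrin [2], and is used for causal design in [3]. The multi-fidelity analysis of [4] also rests on submodularity. Additive approximate submodularity is studied in [6, 7]. The closest work is [1], which introduced the pairwise constraint for this problem. To our knowledge, Theorems 1 and 2 are the first valid guarantees derived from it for nonlinear models with uncertain graphs.

**Approximate Independence and Causal Stability.** On finite alphabets, approximate pairwise independence of most coordinates implies approximate independence of most tuples of a fixed size [8]. For a continuous mechanism, we find that the rate depends on smoothness. Its exponent has the form of Ingster's testing exponent [9] in dimension $k-r$, and our projection argument and random bumps follow that literature.

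Acharya et al. [10] bound distances between discrete causal models using local interventions. They allow confounders and obtain explicit dependence on $d$, but require a common acyclic supergraph and intervene on entire parent sets. Lemma 4 below needs neither. Its proof uses the weighted contraction of Hairer and Mattingly [11]. Theorem 4 uses Wyner's coset coding idea [12].

## 5 Conclusion

This paper determines the worst-case submodularity error under pairwise $\epsilon$-independence. The exponent is set by the smoothness and by the number of parents that an intervention must leave free. For Lipschitz mechanisms with five parents and single-variable interventions, the error has order $\epsilon^{1/4}$.

The analysis has two limitations. We do not optimize the dependence of the constants on $d$. We also assume bounded mechanisms, which excludes nonconstant linear ones.

# Appendix

## A Concentration of Low-Order Moments

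### A.1 Density Estimates

We write $\Lambda(x)$ for a quantity $Ce^{C|x|}$, with changing constants. Fix an oracle and an intervention. For a set $T$ of free variables, let $p_T$ be their density, and let $\gamma_T$ be the product of the $\mathcal N(0,\sigma_l^2)$ densities over $l\in T$. For free $i\notin T$ and $\nu\in\{0,1,2\}$, put
$$\mu_{i,T,\nu}(x_T)=p_T(x_T)\,\mathbb E[X_i^\nu\mid X_T=x_T].$$

The joint density of the free variables is
$$p(x)=\gamma(x)\exp\sum_l\frac{x_lg_l-g_l^2/2}{\sigma_l^2}.$$
The exponential lies between $1/\Lambda(x)$ and $\Lambda(x)$. Integrating out variables gives
$$\gamma_T/\Lambda(x_T)\le p_T\le\Lambda(x_T)\gamma_T,\qquad \mathbb E[X_i^4\mid X_T=x_T]\le\Lambda(x_T).\tag{1}$$

Let $Q\subset\mathbb R^T$ be a unit cube at distance $R$ from the origin, and let $\pi=\Pr(X_T\in Q)$. With $\Lambda=\Lambda(R)$,
$$\pi/\Lambda\le p_T\le\Lambda\pi\ \text{ on }Q,\qquad \pi\le\Lambda e^{-R^2/(2L^2)},\qquad \|\mu_{i,T,\nu}\|_{C^s(Q)}\le\Lambda\pi.\tag{2}$$
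The first two bounds follow from (1), since $\gamma_T$ varies by a factor at most $\Lambda$ on $Q$. For the third, fix the other free coordinates $y$. Then $\|\log p(\cdot,y)\|_{C^s(Q)}\le C(1+R+|y|)^2$, so the chain rule gives $\|p(\cdot,y)\|_{C^s(Q)}\le\Lambda\pi\,\Lambda(y)\gamma(y)$. Multiply by $y_i^\nu$ and integrate.

All these bounds are uniform in the intervention values. When $T=\emptyset$, we regard the one-point space as a single cube with $\pi=1$. The formula for $p$ also shows that the KL divergence between any two oracles, under the same intervention, is at most $C$.

Finally, let $\mathrm{Hel}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, which is at most $\mathrm{KL}(P\|P')$. Cauchy–Schwarz gives
$$|\mathbb E_PW-\mathbb E_{P'}W|^2\le2\,\mathrm{Hel}^2(P,P')\,(\mathbb E_PW^2+\mathbb E_{P'}W^2).\tag{3}$$

### A.2 The Moment Bound

Put $\tau=1/(4L^2(4s+1))$. For two oracles $\phi,\phi'$ under the same intervention, define
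$$\Delta=\sum_{|T|\le t}\ \sum_{i\notin T}\ \sum_{\nu=0}^2\int\frac{(\mu_{i,T,\nu}-\mu'_{i,T,\nu})^2}{p_T+p'_T}\,e^{\tau|x_T|^2}dx_T,$$
where all indices are free variables.

**Lemma 1.** *Let $\phi,\phi'$ be independent draws from any law on oracles. Let $x,\tilde x$ be two runs of a fixed intervention on $\phi$. If $I(x;\tilde x)\le\epsilon$, then $\mathbb E\Delta\le C\epsilon^\alpha$.*

*Proof.* We may assume $\epsilon>0$. Fix $T,i,\nu$ and a unit lattice cube $Q$. Let $\|\cdot\|$ be the norm of $L^2(Q)$, and put
$$\bar\pi=\mathbb E\pi,\qquad Y=\frac{\|\mu-\mu'\|^2}{\pi+\pi'}.$$
By (2), this cube contributes at most $\Lambda e^{\tau R^2}Y$ to $\Delta$, and $Y\le\Lambda(\pi+\pi')$. We claim that
$$\mathbb EY\le\Lambda\bar\pi^{1-2\alpha}\epsilon^\alpha.\tag{4}$$
This is immediate if $\bar\pi\le\sqrt\epsilon$, so assume $\bar\pi>\sqrt\epsilon$.

Let $P$ be the law of $(x,\tilde x)$, and let $P_0$ be the product of its marginals. Then $\mathrm{Hel}^2(P,P_0)\le\epsilon$. Data processing for the event $\{x_T,\tilde x_T\in Q\}$ gives $\sqrt{\mathbb E\pi^2}\le\bar\pi+\sqrt\epsilon$. Hence $\mathbb E\pi^2\le4\bar\pi^2$ and $\operatorname{Var}\pi\le3\bar\pi\sqrt\epsilon$. By Chebyshev's inequality, the event $\{\pi<\bar\pi/2\}$ has probability at most $12\sqrt\epsilon/\bar\pi$. So its subevent $\{\pi+\pi'<\bar\pi/2\}$ contributes at most $\Lambda\sqrt\epsilon$ to $\mathbb EY$.

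Divide $Q$ into cubes of side $1/n$. Let $\Pi$ be the orthogonal projection onto piecewise polynomials of degree at most $\lceil s\rceil-1$. Choose an orthonormal basis $\varphi_1,\dots,\varphi_N$ of this space, extended by zero outside $Q$. Here $N\le Cn^t$. Taylor's theorem and (2) give $\|\mu-\Pi\mu\|\le\Lambda\pi n^{-s}$.

Set $\chi_a(x)=x_i^\nu\varphi_a(x_T)$ and $W=\sum_a\chi_a(x)\chi_a(\tilde x)$. Then
$$\mathbb E_PW-\mathbb E_{P_0}W=\sum_a\operatorname{Var}\langle\mu,\varphi_a\rangle=\tfrac12\mathbb E\|\Pi(\mu-\mu')\|^2.$$
By (1) and (2), every $z\in\mathbb R^N$ satisfies $\mathbb E[(\sum_az_a\chi_a(x))^2\mid\phi]\le\Lambda\pi|z|^2$. Applying this to each of the two samples gives $\mathbb E_PW^2\le\Lambda N\,\mathbb E\pi^2$ and $\mathbb E_{P_0}W^2\le\Lambda N\bar\pi^2$. Thus (3) yields
$$\mathbb E\|\Pi(\mu-\mu')\|^2\le\Lambda\bar\pi\sqrt{N\epsilon}.$$
Combining the three estimates,
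$$\mathbb EY\le\Lambda\big(\sqrt{n^t\epsilon}+\bar\pi n^{-2s}\big).$$
The choice $n=\lceil(\bar\pi^2/\epsilon)^{1/(4s+t)}\rceil$ proves (4).

If $t=0$, there is only one cube. Otherwise $1-2\alpha\ge1/(4s+1)$, and (2) gives $\bar\pi^{1-2\alpha}\le\Lambda e^{-2\tau R^2}$. Summing over cubes proves the lemma. ∎

## B Stability for Oracles with Different Graphs

### B.1 Setup

This section is deterministic. Fix an intervention $(J,v)$ with $|J|\le r$, and two oracles satisfying
$$|\sigma_l^{-2}-\sigma_l'^{-2}|\le\tau/2\quad\text{for all }l.\tag{5}$$
Let $\Delta_{K,H,u}$ be the value of $\Delta$ under $\mathrm{do}(X_K=v_K,X_H=u)$. Define
$$\delta^2=\sum_{K,H}\int_{\mathbb R^H}\Delta_{K,H,u}\,e^{-|u|}du,$$
where the sum is over $K\subseteq J$ and $H$ disjoint from $K$, with $|K|+|H|\le r$.

On any set of coordinates, put $\omega_\pm(x)=\gamma(x)e^{\pm\tau|x|^2/2}$, where $\gamma$ uses the variances of $\phi$. These are multiples of Gaussian product densities, with masses and variances in $[c,C]$. By (5), $\gamma'/\gamma$ lies between $ce^{-\tau|x|^2/4}$ and $Ce^{\tau|x|^2/4}$. So (1) gives, for either oracle and any intervention,
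$$c\,\omega_-\le p_T\le C\omega_+,\qquad \frac{\omega_-(y)}{\Lambda(x_T)}\le p(y\mid x_T)\le\Lambda(x_T)\,\omega_+(y).\tag{6}$$
Here $y$ is any set of free coordinates outside $T$.

Write $f\approx f'$ if, for every $b\ge0$,
$$\int(f-f')^2e^{b|x|}\omega_+\,dx\le C_b\delta^2,$$
with $C_b$ depending only on $b,d,k,s,L$. We will chain this relation a bounded number of times.

For the next two lemmas, fix $K\subseteq J$ with $|K|<r$, and freeze $X_K=v_K$ in both oracles. Denote the resulting mechanisms by $g_i^K,g_i'^K$.

Let $H\subseteq A$ be disjoint from $K$. Define $E_A^Hf(x_A)$ as the conditional expectation of $f(X)$ given $X_{A\setminus H}=x_{A\setminus H}$, under the further intervention $X_H=x_H$ on $\phi$. Define $E_A'^H$ in the same way for $\phi'$. Both operators fix functions of $x_A$. Both preserve $\approx$, by Jensen's inequality and (6).

Call $H$ *maximal* in $A$ if $|H|=\min(|A|,r-|K|)$. If $H$ is maximal, $|A|\le k-|K|$ and $i\notin A\cup K$, then
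$$E_A^HX_i^\nu\approx E_A'^HX_i^\nu\qquad(\nu=1,2).\tag{7}$$
Indeed, $T=A\setminus H$ has at most $t$ elements. The conditional moments are bounded by $\Lambda(x_T)$, so
$$\Big(\frac\mu{p_T}-\frac{\mu'}{p_T'}\Big)^2\max(p_T,p'_T)\le\Lambda(x_T)\,\frac{(\mu-\mu')^2+(p_T-p_T')^2}{p_T+p_T'}.$$
Now use $p_T=\mu_{i,T,0}\ge\gamma_T/\Lambda(x_T)$ and integrate. The weight $e^{\tau|x_T|^2}$ absorbs $\Lambda(x_T)e^{b|x_T|+\tau|x_T|^2/2}$, and the weight $e^{-|x_H|}$ absorbs $e^{b|x_H|}\omega_+(x_H)$.

### B.2 Matching the Mechanisms

**Lemma 2.** *Let $f(x_A)$ and $f'(x_{A'})$ be bounded. If $f\approx E_A'^Hf'$ and $f'\approx E_{A'}^{H'}f$, then $f\approx f'$.*

*Proof.* Put $z=x_{A\cap A'}$, $a=x_{A\setminus A'}$ and $a'=x_{A'\setminus A}$. For fixed $z$, the two operators act as Markov kernels $\mathsf K'(a,da')$ and $\mathsf K(a',da)$. Let $\|\cdot\|_z$ be the $L^2(\omega_+)$ norm with $z$ fixed.

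By (6), there are $V(y)=e^{C|y|}$ and $B=\Lambda(z)\ge1$ with the following properties. For either kernel and any starting points $y,y'$, with $w=V(y)+V(y')$,

- $\mathsf KV(y)+\mathsf KV(y')\le B\sqrt w$;
- $|\mathsf K\zeta(y)|+|\mathsf K\zeta(y')|\le B\sqrt w\,\|\zeta\|_z$;
- the laws $\mathsf K(y,\cdot)$ and $\mathsf K(y',\cdot)$ have common mass at least $1/(B\sqrt w)$.

Following [11], put $\beta=1/(4B^4)$ and
$$[\zeta]=\sup_{y,y'}\frac{|\zeta(y)-\zeta(y')|}{2+\beta w}.$$
A maximal coupling gives
$$|\mathsf K\zeta(y)-\mathsf K\zeta(y')|\le[\zeta]\Big(2-\frac2{B\sqrt w}+\beta B\sqrt w\Big).$$
If $\sqrt w\le2B$, the last factor is at most $2-1/(2B^2)$. Otherwise it is at most $2+\beta w/2$, and $\beta w\ge B^{-2}$. In both cases,
$$[\mathsf K\zeta]\le\big(1-\tfrac1{6B^2}\big)[\zeta].$$
The second property also gives $[\mathsf K\zeta]\le(B/\beta)\|\zeta\|_z$.

Let $\tilde f=\mathsf K'f'$, $\tilde f'=\mathsf Kf$ and $\xi(z)=\|f-\tilde f\|_z+\|f'-\tilde f'\|_z$. From the identity $\tilde f=\mathsf K'\tilde f'+\mathsf K'(f'-\tilde f')$ we obtain
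$$[\tilde f]\le\big(1-\tfrac1{6B^2}\big)[\tilde f']+(B/\beta)\xi.$$
The symmetric inequality also holds, and both seminorms are finite. Hence $[\tilde f']\le\Lambda(z)\xi$. The same identity now gives
$$|\tilde f(a)-\tilde f'(a')|\le[\tilde f']\big(2+\beta\mathsf K'V(a)+\beta V(a')\big)+B\sqrt{2V(a)}\,\xi\le\Lambda(z)\Lambda(a)\Lambda(a')\xi.$$
The hypotheses imply $\int\Lambda(z)\xi^2\omega_+(z)\,dz\le C\delta^2$. Squaring and integrating therefore gives $\tilde f\approx\tilde f'$, and so $f\approx f'$. ∎

**Lemma 3.** *Let $i\notin J$. Let $A\subseteq pa(i)\setminus K$ and $A'\subseteq pa'(i)\setminus K$ each have at most $k-|K|$ elements. Suppose that $g_i^K\approx$ a function of $x_A$, and $g_i'^K\approx$ a function of $x_{A'}$. Then $g_i^K\approx g_i'^K$ and $|\sigma_i-\sigma'_i|\le C\delta$.*

*Proof.* Let $a=g_i^K$ for $\nu=1$, and $a=(g_i^K)^2+\sigma_i^2$ for $\nu=2$. Define $a'$ likewise. Clipping the approximating function to $[-L,L]$ shows that $a\approx$ a function of $x_A$ in both cases. For any maximal $H$, (7) gives
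$$a\approx E_A^Ha=E_A^HX_i^\nu\approx E_A'^HX_i^\nu.$$

Fix a topological order of $\phi'$, and let $j$ be the last element of $A\cup\{i\}$. If $j\ne i$, choose a maximal $H$ containing $j$. No other element of $A\cup\{i\}$ descends from $j$ in $\phi'$, so the right side does not depend on $x_j$. We may therefore remove $j$ from $A$ and repeat.

After at most $k$ steps, all of $A$ precedes $i$ in $\phi'$. Then $E_A'^HX_i^\nu=E_A'^Ha'$, so $a\approx f:=E_A'^Ha'$. By symmetry, after shrinking $A'$ we have $a'\approx f':=E_{A'}^{H'}a$.

The functions $f,f'$ are bounded. They satisfy the hypotheses of Lemma 2 because the operators preserve $\approx$. Hence $a\approx a'$. The case $\nu=1$ compares the mechanisms, and the case $\nu=2$ then compares the variances. ∎

### B.3 Comparing the Interventional Laws

**Lemma 4.** *Under (5), the densities $p,p'$ induced by $\mathrm{do}(X_J=v)$ satisfy $\mathrm{KL}(p\|p')\le C\delta^2$.*

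*Proof.* Write $\ell=\log(p/p')=\sum_{i\notin J}\ell_i$, where
$$\ell_i=\log\mathcal N(x_i;g_i^J,\sigma_i^2)-\log\mathcal N(x_i;g_i'^J,\sigma_i'^2).$$
Let $\mathcal V_{i,T}\subset L^2(\omega_-)$ consist of the functions $\sum_{\nu\le2}x_i^\nu f_\nu(x_T)$. Let $\mathcal V$ be the sum of these spaces over free $T$ and free $i\notin T$, with $|T|\le t$.

*Step 1: each $\ell_i\approx$ an element of $\mathcal V$.* Put
$$J_1=J\cap pa(i),\quad J_2=J\cap pa'(i),\quad K=J_1\cap J_2,\quad S=(pa(i)\cap pa'(i))\setminus J.$$
Then $|S|\le k-\max(|J_1|,|J_2|)$. If $|K|=r$, both frozen mechanisms have at most $t$ arguments, so $\ell_i\in\mathcal V$.

Otherwise Lemma 3, applied with the full remaining parent sets, gives $g_i^K\approx g_i'^K$. Average this relation over the coordinates outside $pa(i)$, using normalized $\omega_+$. This preserves $\approx$ and fixes $g_i^K$. It produces a function $f(x_S)$, bounded by $L$, with
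$$g_i^K\approx f\approx g_i'^K.$$

Suppose $|J_1|<r$. Since $g_i'^{J_1}=g_i'^K\approx f$, Lemma 3 applies with frozen set $J_1$, $A=pa(i)\setminus J_1$ and $A'=S$. It gives $g_i^J=g_i^{J_1}\approx f$. Likewise, $|J_2|<r$ implies $g_i'^J\approx f$.

If both sizes are below $r$, then $\ell_i\approx0$, because
$$|\ell_i|\le C(1+x_i^2)\big(|g_i^J-g_i'^J|+|\sigma_i-\sigma_i'|\big).$$
Otherwise exactly one size equals $r$, say $|J_1|$. Then $g_i^J$ and $f$ each have at most $t$ arguments, and $g_i'^J\approx f$. Replacing $g_i'^J$ by $f$ in $\ell_i$ gives the required element of $\mathcal V$.

*Step 2: bounding the divergence.* By Step 1, $\ell=\ell^*+\rho$ with $\ell^*\in\mathcal V$ and $\rho\approx0$. Let $\mathcal D=\int(p-p')\ell$ be the symmetrized KL divergence, which is finite. Let $\|\cdot\|$ be the $L^2(\omega_-)$ norm. Since $|p-p'|\ge\min(p,p')|\ell|$, (6) gives $\|\ell\|^2\le C\mathcal D$. Therefore
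$$\|\ell^*\|\le C(\sqrt{\mathcal D}+\delta).$$

Elements of $L^2(\omega_-)$ are integrable under $p$ and $p'$, because $\int\omega_+^2/\omega_-<\infty$. For $\zeta=\sum_\nu x_i^\nu f_\nu\in\mathcal V_{i,T}$,
$$\Big|\int(p-p')\zeta\Big|\le\sum_\nu\int|\mu_{i,T,\nu}-\mu'_{i,T,\nu}|\,|f_\nu|\le C\delta\|\zeta\|.$$
The last step uses Cauchy–Schwarz, the term $K=J$, $H=\emptyset$ of $\delta^2$, and $(p_T+p_T')e^{-\tau|x_T|^2}\le C\omega_-$.

Each $\mathcal V_{i,T}$ is the closed span of a subset of the product Hermite basis of $L^2(\omega_-)$. Assign each basis element in $\mathcal V$ to one such space containing it. This writes $\ell^*$ as an orthogonal sum of boundedly many functions $\zeta$. Hence $|\int(p-p')\ell^*|\le C\delta\|\ell^*\|$.

Finally, (3) and (6) give $|\int(p-p')\rho|\le C\delta\sqrt{\mathcal D}$. Thus $\mathcal D\le C\delta(\sqrt{\mathcal D}+\delta)$, and so $\mathcal D\le C\delta^2$. ∎

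## C Proof of Theorem 1

Fix $e=(J,v,m)$ and condition on $\phi_M=\theta$. Let $\phi,\phi'$ be independent draws from the conditional law of $\phi_m$. Convexity of KL divergence gives
$$I(x_e;\Phi\mid\phi_M=\theta)\le\mathbb E\,\mathrm{KL}(p\|p').$$
Let $\epsilon_{K,H,u}(\theta)$ be the conditional mutual information between two runs of $\mathrm{do}(X_K=v_K,X_H=u)$ at fidelity $m$. Write $\epsilon_0(\theta)$ for the observational case. Each has expectation at most $\epsilon$ over $\theta$.

We first bound the probability that (5) fails. Suppose it fails at $l$, with $\sigma_l<\sigma_l'$. Then $1/\sigma_l-1/\sigma_l'\ge\tau/(4L)$. For a sufficiently large constant $R_0$,
$$(R_0-L)/\sigma_l\ge(R_0+L)/\sigma_l'+1.$$
Since the mechanisms are bounded by $L$, the observational probabilities $q_l=\Pr_\phi(X_l>R_0)$ and $q_l'$ then differ by at least $c$.

On the other hand, $\operatorname{Var}q_l$ is the covariance of this event in two runs. Pinsker's inequality bounds it by $\sqrt{\epsilon_0(\theta)}$. So (5) fails with probability at most $\min(1,C\sqrt{\epsilon_0(\theta)})\le C\epsilon_0(\theta)^\alpha$.

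When (5) fails we use $\mathrm{KL}\le C$, and otherwise we use Lemma 4. Applying Lemma 1 to each term of $\delta^2$ gives
$$I(x_e;\Phi\mid\phi_M=\theta)\le C\epsilon_0(\theta)^\alpha+C\sum_{K,H}\int\epsilon_{K,H,u}(\theta)^\alpha e^{-|u|}du.$$
Average over $\theta$ and apply Jensen's inequality. ∎

## D Proofs of Theorems 3 and 4

### D.1 Common Construction

All noise variances equal one. The only nonzero mechanism is $Y=g(U)+Z$, where $U=(X_1,\dots,X_k)$ and $Y=X_{k+1}$.

Let $h$ be the largest power of $1/2$ with $h^{4s+t}\le\epsilon$. Then $c\epsilon^\alpha\le h^{2s}\le\epsilon^\alpha$. Partition $[0,1)^k$ into $N=h^{-k}$ cubes of side $h$, with lower corners $u_a$. Fix a nonzero smooth function $\psi$, supported inside $(0,1)^k$, with $0\le\psi\le1/2$. Put
$$\psi_a(u)=h^s\psi\big((u-u_a)/h\big),\qquad \psi_a^+(u)=\psi_a(u_1-1,u_2,\dots,u_k).$$
These bumps have disjoint supports. After scaling $\psi$ by a small constant independent of $h$, every sum of them with coefficients in $[-1,1]$ has $C^s$ norm at most one.

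Both constructions will have the following property.

> **(P)** Given $\phi_2$, the bumps present in $\phi_1$ have uniform signs, and two bumps with different indices $a$ have independent signs.

We check that (P) implies pairwise $\epsilon$-independence. An outcome from $\phi_2$ is conditionally independent of all others. So is the outcome of an intervention on $Y$.

For two other experiments, condition on $\phi_2,U,U'$. Then $Y=b\xi+Z$ and $Y'=b'\xi'+Z'$, where $0\le b,b'\le h^s/2$ depend only on $U,U'$ respectively. The signs $\xi,\xi'$ are uniform, with some correlation $\rho$. The ratio of the joint density to the product density is
$$1+\rho\tanh(bY)\tanh(b'Y').$$
Bounding KL by $\chi^2$, the mutual information is at most
$$\rho^2b^2(1+b^2)\,b'^2(1+b'^2)\le h^{4s}/2.$$
It vanishes unless $U,U'$ fall in cubes with the same index. This has probability at most $2h^t$, since $U$ has at least $t$ free standard Gaussian coordinates. The free variables other than $Y,Y'$ are independent of each other and of $\Phi$. Hence
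$$I(x_e;x_{e'}\mid\phi_2)=I(Y;Y'\mid U,U',\phi_2)\le h^{4s+t}\le\epsilon.$$

By (P), the law of one low-fidelity outcome also does not depend on $\phi_2$. Its information gain is therefore zero.

### D.2 Proof of Theorem 3

Parametrize the mechanism by $w=(w_0,w_1,\dots,w_N)$:
$$g(u;w)=\sum_a\operatorname{sgn}(w_a)\big(\psi_a(u)+\operatorname{sgn}(w_0)\psi_a^+(u)\big).$$
Let $w^{(1)}$ and $\zeta$ be independent standard Gaussian vectors. Set
$$w_0^{(2)}=(w_0^{(1)}+\zeta_0)/\sqrt2,\qquad w_a^{(2)}=\zeta_a\quad(a\ge1).$$
This is a diagonal Gaussian cascade satisfying (P).

Choose $v$ so that $v/h$ is the first coordinate of a point where $\psi>0$. At fidelity one, let $B$ consist of $n$ runs of $\mathrm{do}(X_1=v)$, and let $e$ be $\mathrm{do}(X_1=v+1)$. Then $F(\{e\})=0$. Also $F(B)=0$, because $x_B$ depends on the parameters only through the $w_a^{(1)}$ with $a\ge1$.

As $n\to\infty$, the outcomes $x_B$ give consistent estimates $\hat\xi_a\in\{\pm1\}$ of $\operatorname{sgn}(w_a^{(1)})$ for all cubes meeting the slice $u_1=v$. For the outcome of $e$, let $a$ index the shifted cube containing $U$, and put
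$$W=\hat\xi_a\operatorname{sgn}(Y)\operatorname{sgn}(w_0^{(2)}).$$
Set $W=0$ if there is no such cube. The signs of $w_0^{(1)}$ and $w_0^{(2)}$ have correlation $1/2$, so
$$\mathbb EW\longrightarrow\tfrac12\Pr\Big(|Z|<\sum_a\psi_a^+(U)\Big)\ge ch^s.$$
If $\phi_2$ were independent of the outcomes, $W$ would have mean zero. Since $|W|\le1$, Pinsker's inequality gives $F(B+e)\ge ch^{2s}$ for large $n$. Taking $A=\emptyset$ in Definition 2 proves the theorem. ∎

### D.3 Proof of Theorem 4

For $z\in\mathbb F_2^N$, put $g_z=\sum_a(-1)^{z_a}\psi_a$. If $z,z'$ differ in at least $N/4$ coordinates, the Hellinger affinity of their observational laws is
$$\mathbb E\exp\big(-(g_z-g_{z'})^2(U)/8\big)\le1-c_1h^{2s},\tag{8}$$
for a constant $0<c_1\le1/8$. Put $b=\lfloor c_1nh^{2s}/2\rfloor$. The assumed range of $n$ gives $b\ge\log_2N+3\ge4$ and $2b\le N/8$.

Index the coordinates by $\mathbb F_2^{\log_2N}$, and let $\mathcal C_0$ be the code of affine functions. It has dimension $\log_2N+1$ and minimum distance $N/2$. A uniform element of any of its cosets has pairwise independent uniform coordinates.

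Extend $\mathcal C_0$ to a linear code $\mathcal C_1$ of dimension $\log_2N+1+b\le2b-2$ and minimum distance at least $N/4$. This is possible by the Gilbert–Varshamov argument. By Hoeffding's inequality, a ball of radius $N/4$ occupies at most a fraction $e^{-N/8}$ of the cube. So while the code has at most $2^{N/8}$ words, some vector lies outside all their balls and can be adjoined.

Draw $z$ uniformly from $\mathcal C_1$, and let $\theta$ be its coset modulo $\mathcal C_0$. Fix a representative $z(\theta)$ of each coset. Give $\phi_1$ the mechanism $g_z$, and give $\phi_2$ the mechanism $\iota g_{z(\theta)}$. Then $\phi_2$ and $\theta$ determine each other, and (P) holds. This proves property 1.

By (8) and a union bound, maximum likelihood recovers $z$ from $n$ low-fidelity observations with error probability at most
$$2^{2b-2}e^{-c_1nh^{2s}}\le1/4.$$
There are $2^b$ equally likely cosets. Fano's inequality therefore gives information gain at least $(3b/4-1)\log2\ge cn\epsilon^\alpha$. This proves property 2.

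Suppose the greedy method has so far chosen only experiments on $\phi_2$. A low-fidelity outcome is independent of those outcomes and $\phi_2$ jointly, so its marginal gain is zero. A real observation has positive marginal gain, because the posterior of $\theta$ has full support and distinct cosets give distinct laws. By induction, the greedy method chooses only real experiments.

Each real experiment has KL divergence at most $\iota^2h^{2s}/8$ from the same experiment with $g=0$. Thus $n$ of them have information gain at most $n\iota^2h^{2s}/8\le\iota n\epsilon^\alpha$. This proves property 3. ∎
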